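\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ovv}{{\overline v}}
\newcommand{\ovp}{{\overline p}}
\let\eps\varepsilon

\title{On the Smoothness of Optimal Classifiers in Multi-Class Adversarial Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study classification with $K$ labels against an adversary who pays a transport cost. We prove that any classifier can be replaced, without increasing its robust loss at any point, by one which satisfies two-sided versions of the one-sided regularity bounds of the cost. For the cross-entropy loss and the cost $\frac{\lambda}{2}|x-z|^2$, there is therefore an exactly optimal classifier with a $2\pi\lambda$-Lipschitz Jacobian, whatever the data, the dimension and the number of labels. For general convex losses of the probability given to the true label, we find the best constant up to an absolute factor. The cross-entropy losses of optimal classifiers behave differently from their probabilities: the best semiconcavity constant one can guarantee for them, which governs the concavity of the adversary's problem, is of order $K\lambda$.
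\end{abstract}

\medskip

\textbf{MS Classification:} 49K35, 49Q22, 26B25, 91A05.

\section{Introduction}

Classifiers which are accurate on clean data can often be defeated by tiny modifications of their input \cite{Szegedy}. Adversarial training \cite{madry} responds by minimizing a worst-case risk, which turns learning into a zero-sum game. When all functions are allowed as classifiers, the solution is the robust counterpart of the Bayes classifier, and one would like to know what kind of function it is. If the adversary is confined to a ball, Borel solutions exist \cite{FNW}, \cite{GTJK}, and some regularity of binary decision boundaries was obtained in \cite{BGM}.

\smallskip

We consider the case where the adversary may move a point anywhere but pays for it. This is the model of Sinha, Namkoong and Duchi \cite{SND}, see also the recent \cite{Brenier}. The guarantees of \cite{SND} rest on an \emph{assumption} of smoothness: if the cost is $\frac\lambda2|x-z|^2$ and the gradient of the loss with respect to the input has Lipschitz constant less than $\lambda$, then the adversary solves a strongly concave problem. Carlier and Sylvestre \cite{CS} asked which regularity can be had \emph{without loss of optimality}. For two labels, they showed that continuous or Lipschitz costs lead to continuous or Lipschitz optimal classifiers, and they left the multi-class case as a perspective. C.~A. and N. Garc\'ia Trillos \cite{GTGT} then developed the duality theory for $K$ labels and general losses. For the cross-entropy, they expressed an optimal classifier as a softmax of $c$-transforms of optimal potentials, and noted that it is Lipschitz when the cost is a distance. Since $c$-transforms have kinks, these constructions give non-differentiable classifiers in general, however smooth the cost is.

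\smallskip

Our first goal is to find the best regularity of optimal classifiers, together with its dependence on the dimension and on $K$, both of which are large in applications. Theorem \ref{main} produces one optimal classifier whose average prediction is stable under \emph{every} random translation which is cheap on average for the adversary. Continuity, Lipschitz, $C^{1,\alpha}$ and $C^{1,1}$ estimates are special cases. For the cross-entropy and the quadratic cost, the vector $p$ of predicted probabilities satisfies
\[\Vert Dp(z)-Dp(z')\Vert\leq 2\pi\lambda\,|z-z'|\]
in Euclidean operator norm, with no assumption on the data. One cannot replace $C^{1,1}$ by $C^2$. For a loss $l(t)$ of the probability $t$ given to the true label, we determine the best constant up to an absolute factor. It is of order $K\lambda$ for the $0$--$1$ loss, and it stays bounded in $K$ if and only if $t|l'(t)|$ is bounded away from zero. The cross-entropy is thus the borderline case.

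\smallskip

Our second goal is to compare this with the assumption of \cite{SND}, which concerns the losses $-\log p_i$. We prove that these can be made $CK\lambda$-semiconcave without loss of optimality, with $C$ absolute (Theorem \ref{upper}), and that no constant smaller than $(K-1)\lambda$ will do (Theorem \ref{lower}). We also show that imposing the smoothness assumed in \cite{SND} can raise the risk from less than $2$ to more than $\frac12\log K$.

\smallskip

For $K=2$ and the quadratic cost, $C^{1,1}$ regularity can be obtained by combining the argument of \cite{CS} with Ilmanen's lemma, which inserts a $C^{1,1}$ function between a semiconvex and a semiconcave one \cite{Ilmanen}, \cite{Bernard}, \cite{FZ}. Applying this lemma one label at a time gives constants which grow with $K$. Our main tool is an insertion theorem for partitions of unity whose constant is absolute. Its proof combines two classical devices: comparing an envelope with its translates, as one does for convex envelopes \cite{KK}, and the Shapley value \cite{Shapley} in the integral form of Owen \cite{Owen}. The lower bound $(K-1)\lambda$ uses dyadic trees, in the spirit of the martingale obstructions to smooth renormings \cite{Pisier}. That several convex functions can behave worse than two was also observed by Lim \cite{Lim} in multi-marginal convex analysis.

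\smallskip

Section \ref{sec-setting} describes the model, and section \ref{sec-free} reduces our questions to statements in which the data no longer appear. Section \ref{sec-smooth} contains the insertion theorem, the existence of smooth optimal classifiers and the sharpness of the constants. Section \ref{sec-losses} deals with the losses. Open questions are gathered in section \ref{sec-concl}.

\section{Setting and Assumptions}\label{sec-setting}

The feature space $X$ is $\R^d$ or the flat torus $\R^d/\Z^d$, and the set of labels is $I=\{1,\dots,K\}$ with $K\geq2$. The \emph{data} are nonnegative Borel measures $(\mu_i)_{i\in I}$ on $X$ whose masses add up to $1$. A \emph{classifier} is any map $p$ from $X$ to the probability simplex $\Delta\subset\R^K$. Euclidean norms, on $\R^d$ as well as on $\R^K$, are denoted by $|\cdot|$.

\smallskip

If a point $x$ with label $i$ is moved to $z$, the classifier loses $l(p_i(z))$ and the adversary pays $c_i(x,z)$. The robust loss of $p$ at $(x,i)$ is therefore
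\[\varphi_i^p(x):=\sup_{z\in X}\{l(p_i(z))-c_i(x,z)\},\]
and the classifier's problem, as in \cite{CS} and \cite{GTGT}, is
\begin{equation}\label{problem}
\ovv:=\inf_p T(p),\qquad T(p):=\sum_{i\in I}\int_X\varphi_i^p\,\mathrm{d}\mu_i.
\end{equation}

We measure regularity with \emph{kernels}, by which we mean finitely supported probability measures $\rho$ on $X$. They act on functions by
\[\rho f(z):=\int_X f(z+\xi)\,\mathrm{d}\rho(\xi).\]
The kernels $\delta_v$ and $\rho_v:=\frac12(\delta_v+\delta_{-v})$ give first and second differences. The largest average increase of cost caused by $\rho$ is
\[\omega(\rho):=\sup_{i,x,z}\Big\{\int_X c_i(x,z+\xi)\,\mathrm{d}\rho(\xi)-c_i(x,z)\Big\}.\]
There is no absolute value in this definition.

\begin{assumption}\label{ass}
The following conditions are in force in the whole paper:
\begin{itemize}
\item $l$ : $[0,1]\to[0,+\infty]$ is convex, continuous, finite on $(0,1]$, and of class $C^2$ on $(0,1)$ with $l'<0$,
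\item each $c_i$ : $X\times X\to\R_+$ is continuous and vanishes on the diagonal,
\item $\omega(\rho_v)\to0$ as $v\to0$.
\end{itemize}
\end{assumption}

Then $\omega\geq 0$, each $\varphi_i^p$ is nonnegative and lsc, $T(p)$ is well defined for every map $p$, and $\ovv\leq l(1/K)$. The last condition holds for all continuous costs on the torus, and for $|x-z|^r$ with $0<r\leq2$ on $\R^d$.

\smallskip

The loss enters our estimates through a single number. Call a pair $(a,b)$ \emph{admissible} if $a>0$, $b\geq0$ and $1/|l'(t)|\leq at+b$ for all $t\in(0,1)$, and set
\[\kappa:=\inf\{a+Kb\;:\;(a,b)\mbox{ admissible}\}\in(0,+\infty].\]
One finds $\kappa=1$ for the cross-entropy $l(t)=-\log t$, and $\kappa=K$ for the $0$--$1$ loss $l(t)=1-t$. More generally, $\kappa=K^{1-\alpha}$ when $l'(t)=-t^{-\alpha}$ with $\alpha\in[0,1]$. For $K=2$, the logistic and hinge losses of a score $h$ considered in \cite{CS} correspond to $l(t)=-\log t$ with $p_1=(1+e^{-h})^{-1}$, and to $l(t)=2(1-t)$ with $p_1=(1+h)/2$, $h\in[-1,1]$.

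\smallskip

Let $q(z):=|z|^2/2$. A function $f$ on $\R^d$ is \emph{$M$-semiconcave} if $f-Mq$ is concave, and \emph{$M$-semiconvex} if $f+Mq$ is convex. It has both properties if and only if it has an $M$-Lipschitz gradient, see \cite{Bernard}.

\section{Data-Free Formulations}\label{sec-free}

We say that $p$ \emph{dominates} $\ovp$ if $\varphi_i^p\leq\varphi_i^{\ovp}$ on $X$ for every $i$. Then $T(p)\leq T(\ovp)$ for all data. Following \cite{CS}, we turn domination into an obstacle condition. For $s\in[l(1),+\infty]$, let $l^{-1}(s):=\min\{t\in[0,1]\;:\;l(t)\leq s\}$. The \emph{obstacles} of a classifier $\ovp$ are the functions
\begin{equation}\label{obstacles}
g_i:=l^{-1}\circ\psi_i,\qquad\mbox{where }\ \psi_i(z):=\inf_{x\in X}\{\varphi_i^{\ovp}(x)+c_i(x,z)\}\geq l(\ovp_i(z)).
\end{equation}

\begin{lem}\label{lemobst}
One has $\sum_ig_i\leq1$, and every classifier $p$ with $p_i\geq g_i$ for all $i$ dominates $\ovp$. If $(a,b)$ is admissible and $\omega(\rho)<+\infty$, then
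\begin{equation}\label{onesided}
\rho g_i\geq g_i-\omega(\rho)(ag_i+b).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{obstacles}, $g_i\leq\ovp_i$. If $p_i\geq g_i$, then $l(p_i(z))\leq\psi_i(z)\leq\varphi_i^{\ovp}(x)+c_i(x,z)$ for all $x$ and $z$, which is domination.

If $\varphi_i^{\ovp}\equiv+\infty$, then $g_i\equiv0$ and \eqref{onesided} is clear. Otherwise $\psi_i$ is finite. The inequality $\rho f\leq f+\omega(\rho)$ holds for $f=c_i(x,\cdot)$, and is preserved by adding constants and taking infima, so it holds for $\psi_i$. Since $l^{-1}$ is convex and nonincreasing,
\[\rho g_i\geq l^{-1}(\rho\psi_i)\geq l^{-1}(\psi_i+\omega(\rho)).\]
Finally, $l^{-1}$ is continuous, vanishes beyond $l(0)$, and satisfies $|(l^{-1})'|\leq a\,l^{-1}+b$ on $(l(1),l(0))$. It is thus $(ag_i(z)+b)$-Lipschitz on $[\psi_i(z),+\infty)$, which gives \eqref{onesided}.
\end{proof}

Our lower bounds rely on the converse fact that optimality for all data forces domination.

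\begin{lem}\label{lemsep}
Let $\FF$ be a convex set of classifiers which is closed for pointwise convergence. If $\FF$ contains a solution of \eqref{problem} for all finitely supported data, then every classifier $\ovp$ is dominated by an element of $\FF$.
\end{lem}

\begin{proof}
By Tychonoff's Theorem, $\FF$ is compact, and each map $p\mapsto\varphi_i^p(x)$ is convex and lsc. It is therefore enough to find $p\in\FF$ with $\varphi^p\leq\varphi^{\ovp}$ on a given finite set $E\subset X\times I$, on which we may assume that $\varphi^{\ovp}$ is finite. The set
\[Q:=\{t\in\R^E\;:\;\varphi^p\leq t\mbox{ on $E$ for some }p\in\FF\}\subset\R_+^E\]
is closed, convex and stable under addition of $\R_+^E$. It is nonempty, as one sees by taking uniform data on $E$. If $\varphi^{\ovp}\notin Q$, strict separation gives a probability vector $\mu$ on $E$ with $\mu\cdot\varphi^{\ovp}<\inf_{t\in Q}\mu\cdot t$. Since $Q\subset\R_+^E$, this persists if $\mu$ is mixed with a small multiple of the uniform vector, so we may take $\mu$ positive. A solution $p\in\FF$ for the data $\mu$ then satisfies $\varphi^p\in Q$ and $\mu\cdot\varphi^p\leq\mu\cdot\varphi^{\ovp}$, a contradiction.
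\end{proof}

\section{Insertion and Attainment Results}\label{sec-smooth}

\subsection{Insertion of a Partition of Unity}

We have to share the missing probability $1-\sum_ig_i$ among the labels in a way that removes the kinks of all the obstacles at once.

\begin{thm}\label{insertion}
Let $\mathcal{R}$ be a set of kernels and $\eps$ : $\mathcal{R}\to\R_+$. Let $g_1,\dots,g_K$ : $X\to\R_+$ satisfy $\sum_ig_i\leq1$ and
\[\rho g_i\geq(1-\eps(\rho))g_i,\quad\forall\rho\in\mathcal{R},\;\forall i\in I.\]
Then there is a classifier $p$ such that $p_i\geq g_i$ for all $i$ and
\[|\rho p(z)-p(z)|\leq2\pi\eps(\rho),\quad\forall\rho\in\mathcal{R},\;\forall z\in X.\]
\end{thm}

\begin{proof}
Let $\CC$ be the set of functions $f$ : $X\to\R_+$ such that $\rho f\geq(1-\eps(\rho))f$ for all $\rho\in\mathcal{R}$. It is a convex cone which contains the $g_i$'s and the nonnegative constants, and it is stable under bounded suprema. It is also stable under translations, hence under the action of every kernel. For $A\subset I$, set
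\[U_A:=2-\sum_{j\notin A}g_j,\qquad V_A:=\sup\{f\in\CC\;:\;f\leq U_A\}.\]
Then $V_A\in\CC$, $1\leq V_A\leq U_A\leq2$ and $V_I=2$. If $i\notin A$, the function $V_A+g_i$ belongs to $\CC$ and lies below $U_{A\cup\{i\}}$, so that
\begin{equation}\label{increments}
V_{A\cup\{i\}}-V_A\geq g_i.
\end{equation}
Fix $\rho\in\mathcal{R}$ and write $\eps=\eps(\rho)$. Since $\sum_jg_j\leq1\leq U_A$, we have
\[\rho V_A\leq\rho U_A\leq U_A+\eps\sum_{j\notin A}g_j\leq(1+\eps)U_A.\]
Thus $(1+\eps)^{-1}\rho V_A$ is an element of $\CC$ below $U_A$, hence below $V_A$. Together with $V_A\in\CC$, this gives
\begin{equation}\label{twosided}
|\rho V_A-V_A|\leq\eps V_A\leq2\eps.
\end{equation}
We now replace $V_\emptyset$ by the constant $1$, which preserves \eqref{increments} and \eqref{twosided}.

\smallskip

Let $p(z)$ be the Shapley value of the set function $A\mapsto V_A(z)$. In other words, order $I$ uniformly at random, let $A_i$ be the set of labels which precede $i$, and set
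\[p_i:=\E\,[V_{A_i\cup\{i\}}-V_{A_i}].\]
Then $p_i\geq g_i$ by \eqref{increments}, and $\sum_ip_i=V_I-V_\emptyset=1$.

Fix $z$ and put $D(A):=\rho V_A(z)-V_A(z)$. For $t\in(0,1)$, let $B_t$ be the random set which contains each label independently with probability $t$. The variables $\chi_i^t:=(\mathbf{1}_{i\in B_t}-t)/\sqrt{t(1-t)}$, $i\in I$, are orthonormal. Generating the random order by independent uniform arrival times, and conditioning on the arrival time of $i$, we get
\[\rho p_i(z)-p_i(z)=\int_0^1\E\,[D(B_t\cup\{i\})-D(B_t\setminus\{i\})]\,\mathrm{d}t=\int_0^1\frac{\E\,[D(B_t)\chi_i^t]}{\sqrt{t(1-t)}}\,\mathrm{d}t.\]
By Bessel's inequality and \eqref{twosided}, the vector $(\E[D(B_t)\chi_i^t])_{i\in I}$ has norm at most $2\eps$. Since $\int_0^1(t(1-t))^{-1/2}\mathrm{d}t=\pi$, the result follows.
\end{proof}

\subsection{Existence of Smooth Optimal Classifiers}

\begin{thm}\label{main}
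Assume that $\kappa<+\infty$. Every classifier is dominated by a continuous classifier $p$ such that
\begin{equation}\label{mainest}
|\rho p(z)-p(z)|\leq2\pi\kappa\,\omega(\rho)\quad\mbox{for every kernel $\rho$ and every $z\in X$}.
\end{equation}
For arbitrary data, \eqref{problem} has a continuous solution which satisfies \eqref{mainest}.
\end{thm}

\begin{proof}
Let $g_i$ be the obstacles of a classifier $\ovp$ and let $(a,b)$ be admissible. By Lemma \ref{lemobst}, the functions $\tilde g_i:=(ag_i+b)/(a+Kb)$ satisfy the assumptions of Theorem \ref{insertion} with $\mathcal{R}=\{\omega<+\infty\}$ and $\eps=a\omega$. Let $\tilde p$ be the resulting classifier, and set $p_i:=((a+Kb)\tilde p_i-b)/a$. Then $p_i\geq g_i$ and $\sum_ip_i=1$, so $p$ dominates $\ovp$, and
\[|\rho p-p|\leq2\pi(a+Kb)\,\omega(\rho).\]
The classifiers with these last two properties form a compact set for pointwise convergence, which shrinks as $a+Kb$ decreases. Any element of the intersection of these sets dominates $\ovp$ and satisfies \eqref{mainest}.

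\smallskip

The classifiers satisfying \eqref{mainest} are uniformly equicontinuous. Indeed, iterating the identity
\[p(z+v)-p(z)=\tfrac12\big(p(z+2v)-p(z)\big)-(\rho_vp-p)(z+v)\]
gives, for every $n$,
\begin{equation}\label{marchaud}
|p(z+v)-p(z)|\leq2^{1-n}+\sum_{k=0}^{n-1}2^{-k}\sup_X|\rho_{2^kv}\,p-p|,
\end{equation}
and by Assumption \ref{ass} the sum tends to $0$ with $v$, uniformly in $p$. By the first part, \eqref{problem} has a minimizing sequence $(p^n)$ which satisfies \eqref{mainest}. By the Arzel\`a-Ascoli Theorem, we may assume that it converges locally uniformly to some $p$. This limit satisfies \eqref{mainest} and $\varphi_i^p\leq\liminf_n\varphi_i^{p^n}$, so $T(p)=\ovv$ by Fatou's Lemma.
\end{proof}

\begin{coro}\label{coroquad}
Assume that $\kappa<+\infty$ and $c_i(x,z)=\frac\lambda2\mathrm{dist}(x,z)^2$ for all $i$. For arbitrary data, \eqref{problem} has a solution $p$ of class $C^{1,1}$ with
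\[\Vert Dp(z)-Dp(z')\Vert\leq2\pi\kappa\lambda\,\mathrm{dist}(z,z'),\]
where $\Vert\cdot\Vert$ is the Euclidean operator norm. For the cross-entropy, the constant is $2\pi\lambda$ for all $d$ and $K$.
\end{coro}

\begin{proof}
We have $\omega(\rho_v)\leq\lambda|v|^2/2$. This is the parallelogram identity on $\R^d$, and it passes to the torus by taking a minimum over lattice translates. By \eqref{mainest}, for every unit vector $e\in\R^K$, the continuous function $e\cdot p$ (lifted to $\R^d$ if needed) is $2\pi\kappa\lambda$-semiconcave and $2\pi\kappa\lambda$-semiconvex. Its gradient is thus $2\pi\kappa\lambda$-Lipschitz.
\end{proof}

\begin{rem}
For $c_i=\lambda\,\mathrm{dist}^r$, one has $\omega(\delta_v)\leq\lambda|v|^r$ if $r\leq1$, and $\omega(\rho_v)\leq\lambda|v|^r$ if $r\leq2$. Theorem \ref{main} therefore gives a solution of class $C^{0,r}$ for $0<r\leq1$, and of class $C^{1,r-1}$ for $1<r\leq2$.
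\end{rem}

\subsection{Sharpness}

The constant in Corollary \ref{coroquad} has the right order for every loss and every $K$, already in dimension one.

\begin{prop}\label{sharp}
Let $X=\R$, $c_i(x,z)=\frac\lambda2|x-z|^2$ and $M<\kappa\lambda/4$, where $\kappa=+\infty$ is allowed. There are finitely supported data for which no solution of \eqref{problem} has an $M$-Lipschitz derivative.
\end{prop}

\begin{proof}
By scaling, let $\lambda=1$. If the conclusion fails, Lemma \ref{lemsep} applies to
\[\FF:=\{p\;:\;|\rho_vp-p|\leq Mv^2/2\mbox{ for all }v\}.\]
Fix $t\in(0,1)$ and let $m:=\min(K-1,\lceil1/t\rceil-1)$, so that $mt<1$ and $m\geq\frac12\min(K,1/t)$. Set $k(z):=l^{-1}(l(t)+z^2/2)\leq t$. Define $\ovp_i:=k$ for $i\leq m$, $\ovp_K:=1-mk$, and $\ovp_i:=0$ for the other labels. Let $p\in\FF$ dominate $\ovp$. For $i\leq m$, we have $l(p_i(0))\leq\varphi_i^{\ovp}(0)\leq l(t)$. Hence $p_K(0)\leq1-mt$.

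The function $u:=l\circ\ovp_K$ is $C^2$ near $0$ and has a global maximum at $0$. For small $s$ and $x:=s-u'(s)$, we claim that $z\mapsto u(z)-(z-x)^2/2$ is maximal at $s$. Indeed, it is concave on a fixed interval $[-\delta,\delta]$ and has a critical point at $s$. Its value at $s$ tends to $u(0)$ as $s\to0$, while outside this interval it is at most $u(0)-(\delta-|x|)^2/2$. The inequality $\varphi_K^p(x)\leq\varphi_K^{\ovp}(x)$ therefore gives $p_K(s)\geq1-mk(s)$ for all small $s$, and
\[Ms^2\geq p_K(s)+p_K(-s)-2p_K(0)\geq2m(t-k(s))=\frac{ms^2}{|l'(t)|}+o(s^2).\]
Thus $1/|l'(t)|\leq M/m\leq2Mt+2M/K$ for every $t$. This gives $\kappa\leq4M$, a contradiction.
\end{proof}

\begin{rem}
By definition, $\kappa$ is bounded as $K\to\infty$ if and only if $\inf_tt|l'(t)|>0$. By Corollary \ref{coroquad} and Proposition \ref{sharp}, this condition characterizes the losses for which the $C^{1,1}$ estimate is independent of $K$.
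\end{rem}

\begin{rem}
One cannot go beyond $C^{1,1}$. Take the cross-entropy and the quadratic cost on $\R^d$, with $\lambda=1$. Let $p$ be a $C^1$ classifier whose losses $u_i=-\log p_i$ are bounded, Lipschitz and $1$-semiconcave. Let $\nu$ be the standard Gaussian measure, and let $\mu_i$ be the image of $p_i\nu$ under $z\mapsto z-\nabla u_i(z)$. By concavity, the supremum defining $\varphi_i^p(z-\nabla u_i(z))$ is attained at $z$. Hence, for every continuous classifier $p'$,
\[T(p')-T(p)\geq\int_{\R^d}\sum_ip_i\log\frac{p_i}{p'_i}\,\mathrm{d}\nu,\]
and $p$ is the only continuous solution of \eqref{problem}. This applies to all small $C^{1,1}$ perturbations of the uniform classifier, including those which are not $C^2$ on any open set.
\end{rem}

\section{Regularity of the Losses, Concavity of the Attack}\label{sec-losses}

In this section, $X=\R^d$, $l(t)=-\log t$ and $c_i(x,z)=\frac\lambda2|x-z|^2$. In the proofs we take $\lambda=1$, by scaling. The losses $-\log p_i$ are $L\lambda$-semiconcave exactly when the problem of attacking $p$ becomes concave once the cost is multiplied by $L$. We will show that the smallest $L$ which is always compatible with optimality is of order $K$.

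\smallskip

Let $\GG_L$ be the set of positive functions $g$ such that $\log g$ is $L$-semiconvex. It is stable under positive multiples, bounded suprema and, by H\"older's inequality, sums. The obstacles $g_i=e^{-\psi_i}$ of a classifier belong to $\GG_1$ unless they vanish identically. If $g\in\GG_L$, then for every $z$ there is $\xi$ such that
\begin{equation}\label{support}
\log g(z+v)\geq\log g(z)+\xi\cdot v-Lq(v),\quad\forall v\in\R^d.
\end{equation}
If moreover $g\leq1$, the choice $v=\xi/L$ gives
\begin{equation}\label{slope}
|\xi|^2\leq-2L\log g(z).
\end{equation}
Inserting this in \eqref{support}, we obtain:
\begin{equation}\label{lipr}
\mbox{if $g\in\GG_1$ and $g\leq1$, then $\sqrt{-2\log g}$ is $1$-Lipschitz.}
\end{equation}

\subsection{A Linear Upper Bound}

\begin{thm}\label{upper}
There is an absolute constant $C$ such that, for all data with $\mu_i\neq0$ for every $i$, \eqref{problem} has a solution whose losses are $CK\lambda$-semiconcave.
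\end{thm}

\begin{proof}
Below, $C$ denotes various absolute constants. Let $g_i$ be the obstacles of a solution. They belong to $\GG_1$ because $\ovv<+\infty$ and $\mu_i\neq0$. By Lemma \ref{lemobst}, it suffices to prove that any $g_1,\dots,g_K\in\GG_1$ with $S:=\sum_ig_i\leq1$ lie below a classifier with components in $\GG_{CK}$. We write
\[r_i:=\sqrt{-2\log g_i},\qquad R:=\sqrt{-2\log S}.\]
These functions are $1$-Lipschitz by \eqref{lipr}.

\smallskip

\textbf{Step 1: a lower bound on $S$.} Let $g_i'$ be the largest element of $\GG_{10}$ below $g_i+(1-S)/K$. Then $g_i'\geq g_i$ and $\sum_ig_i'\leq1$. We claim that $\sum_ig_i'(z_0)\geq e^{-8}K^{-2}$ for every $z_0$. This is clear if $R_0:=R(z_0)\leq4$. Otherwise, choose $i$ with $g_i(z_0)\geq S(z_0)/K$, so that $r_i(z_0)^2\leq R_0^2+2\log K$, and let $t:=|z-z_0|$. If $t\leq R_0/2$, then $S(z)\leq e^{-2}$ and $(1-S(z))/K\geq1/(2K)$. If $t>R_0/2$, then
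\[-\log g_i(z)\leq r_i(z_0)^2+t^2\leq5t^2+2\log K.\]
Thus $(2K^2)^{-1}e^{-5|z-z_0|^2}$ is a competitor in the definition of $g_i'$, which proves the claim. Replacing $g_i$ by $g_i'(\cdot/\sqrt{10})$, at the price of a factor $10$ in the final constant, we may assume that
\begin{equation}\label{lowerS}
S\geq e^{-8}K^{-2}.
\end{equation}

\textbf{Step 2: a smooth partition of unity above the obstacles.} Set
\[h(z):=\sup_y\exp\Big(\frac{R(y)^2}{4}-\frac{|z-y|^2}{2}\Big).\]
Since $R(y)^2\leq2R(z)^2+2|z-y|^2$, we have $S^{-1/2}\leq h\leq S^{-1}$, and $h\in\GG_1$. The functions $g_ih$ belong to $\GG_2$, so $\rho_v(g_ih)\geq(1-|v|^2)g_ih$, and their sum is at most $1$. Theorem \ref{insertion} gives a classifier $P$ with $P_i\geq g_iS^{-1/2}$ and $|\rho_vP-P|\leq2\pi|v|^2$. It is continuous by \eqref{marchaud}, so each $\nabla P_i$ is $4\pi$-Lipschitz. In particular,
\begin{equation}\label{logP}
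\log P_i(z+v)\leq\log P_i(z)+\frac{\nabla P_i(z)\cdot v}{P_i(z)}+\frac{2\pi}{g_i(z)}|v|^2.
\end{equation}

\textbf{Step 3: an upper obstacle for $\log g_i$.} In this step and the next one we fix $i$ and drop it from the notation. We say that a function $W$ has \emph{opening} $\Lambda$ at $z$ if $W(z+v)\leq W(z)+\xi\cdot v+\Lambda|v|^2$ for some $\xi$ and all $v$. Set
\[W_0(z):=\inf_y\{\log g(y)+1+(1+r(y)^2)|z-y|^2\},\qquad W:=\min(W_0,\log P).\]
By \eqref{lipr}, $\log g(z)\leq\log g(y)+r(y)|z-y|$. It follows that $\log g\leq W_0\leq\log g+1$, and that points $y$ with $|y-z|>1/2$ do worse than $y=z$ in the infimum. So $W_0$ is continuous, the infimum is attained at some $y$ with $|y-z|\leq1/2$, and $W_0$ has opening $2(1+r(z)^2)$ at $z$. Where $R>2$, we have $\log P>\log g+1$ and $W=W_0$. Using \eqref{logP} and $1+r^2\leq C/g$, we conclude that $\log g\leq W\leq\log g+1$, and that $W$ has at every $z$ an opening $\Lambda(z)>0$ with
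\begin{equation}\label{opening}
\Lambda(z)\leq\frac{C}{g(z)}\ \mbox{ always},\qquad\Lambda(z)\leq2(1+r(z)^2)\ \mbox{ if }R(z)>2.
\end{equation}

\textbf{Step 4: convex envelope.} Define $u$ by requiring that $u+2q$ be the convex envelope of $W+2q$. Then $u$ is $2$-semiconvex and $\log g\leq u\leq W\leq0$. Fix $z$. Since $W+2q$ is continuous and superlinear, there is a finite convex combination $z=\sum_j\theta_jz_j$ such that
\[u(z)=\sum_j\theta_jW(z_j)+V,\qquad V:=\sum_j\theta_j|z_j-z|^2.\]
As $g\in\GG_1$, we have $\sum_j\theta_j\log g(z_j)\geq\log g(z)-V/2$. Therefore $\log g(z)+V/2\leq u(z)\leq\log g(z)+1$. With Jensen's inequality, this gives
\begin{equation}\label{variance}
V\leq2,\qquad\sum_j\theta_jg(z_j)\geq g(z)/e.
\end{equation}
The function $W+2q$ has opening $\Lambda_j:=\Lambda(z_j)+1$ at $z_j$. Set $\overline\Lambda:=(\sum_j\theta_j/\Lambda_j)^{-1}$. Testing the envelope at $z+v$ with the points $z_j+(\overline\Lambda/\Lambda_j)v$ and the same weights shows that $u$ has opening $\overline\Lambda$ at $z$.

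By \eqref{opening} and \eqref{variance}, $\overline\Lambda\leq C/g(z)$. If $R(z)\leq4$, this is at most $CS(z)/g(z)$. If $R(z)>4$, the points $z_j$ with $|z_j-z|\leq2$ have total weight at least $1/2$ and satisfy $R(z_j)>2$, so that $\overline\Lambda\leq C(1+r(z)^2)$. Being semiconvex with a finite opening, $u$ is differentiable at $z$. Restoring the index $i$ and using \eqref{slope}, we have at every point
\begin{equation}\label{estu}
\overline\Lambda_i\leq C\Big(1+r_i^2+\frac{S}{g_i}\Big),\qquad|\nabla u_i|^2\leq-4u_i\leq2r_i^2.
\end{equation}

\textbf{Step 5: normalization.} Let $Z:=\sum_ie^{u_i}$ and $p_i:=e^{u_i}/Z$. Since $g_i\leq e^{u_i}\leq\min(eg_i,P_i)$, we have $S\leq Z\leq1$ and $g_i\leq p_i\leq eg_i/S$. The function $v\mapsto\log Z(z+v)$ is touched from above at $v=0$ by
\[v\mapsto\log\sum_i\exp\big(u_i(z)+\nabla u_i(z)\cdot v+\overline\Lambda_i|v|^2\big).\]
By \eqref{estu} and \eqref{lowerS}, the eigenvalues of the Hessian of the latter at $0$ are at most
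\[\sum_ip_i\big(2\overline\Lambda_i+|\nabla u_i|^2\big)\leq C\sum_i\frac{g_i}{S}\Big(1+\log\frac1{g_i}+\frac{S}{g_i}\Big)\leq C\Big(1+\log\frac KS+K\Big)\leq CK.\]
A continuous function which is touched in this way at every point is $CK$-semiconcave. Indeed, for $M>CK$ and every affine function $A$, the restriction of $\log Z-Mq-A$ to a line has no local minimum. Hence $-\log p_i=\log Z-u_i$ is $(CK+2)$-semiconcave.
\end{proof}

\subsection{A Matching Lower Bound}

The obstruction comes from the following statement on convex functions. A $\sqrt\Gamma$-Lipschitz convex function $f$ always has a $1$-semiconcave convex majorant below $f+\Gamma/2$. The lemma shows that such a smoothing cannot be distributed among $m$ convex summands of $f$ without losing a factor close to $m$.

\begin{lem}\label{forest}
Let $m,n\geq1$ and $\Gamma:=mn+m^2$. There are $d$ and nonnegative, convex, positively homogeneous functions $f_1,\dots,f_m$ on $\R^d$, whose sum $f$ is $\sqrt\Gamma$-Lipschitz, with the following property. If $G_1,\dots,G_m$ are convex, $G_i\geq f_i$, $\sum_iG_i\leq f+\Gamma/2$, and $\sum_iG_i$ is $L$-semiconcave with $L>0$, then
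\[L\geq\frac{mn}{m+n}.\]
\end{lem}

\begin{proof}
Let $N>\max(m,2^n)$ be a prime. Let $\mathcal{W}$ be the set of words of length less than $n$ in the alphabet $\{+1,-1\}$, including the empty word, and let $\chi$ : $\mathcal{W}\to\Z_N:=\Z/N\Z$ be injective. We take for $\R^d$ the space with orthonormal basis
\[e_{s,\beta}\quad(s\in\mathcal{W},\ \beta\in\Z_N),\qquad e'_{i,\alpha,\sigma}\quad(1\leq i\leq m,\ \alpha\in\Z_N,\ \sigma\in\{\pm1\}^n).\]
Writing $\sigma|k$ for the prefix of length $k$ of $\sigma$, we set
\[a_{i,\alpha,\sigma}:=e'_{i,\alpha,\sigma}+\sum_{k=0}^{n-1}\sigma_{k+1}\,e_{\sigma|k,\;\alpha+i\chi(\sigma|k)}.\]
One can think of $(\alpha,\sigma)$ as a branch in the $i$-th copy of a forest of $N$ dyadic trees. Each vector $e_{s,\beta}$ marks exactly one node in each copy. For $i\neq j$, the vectors $a_{i,\alpha,\sigma}$ and $a_{j,\alpha',\sigma'}$ have at most one nonzero coordinate in common, because the equation $\alpha+i\chi(s)=\alpha'+j\chi(s)$ determines $s$. A sum of such vectors with distinct indices $i$ has therefore squared norm at most $m(n+1)+m(m-1)=\Gamma$.

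Let $Q_i$ be the convex hull of $0$ and of all the $a_{i,\alpha,\sigma}$, and let $f_i$ be the support function of $Q_i$. Then $f_i\geq0$ and $f$ is $\sqrt\Gamma$-Lipschitz.

\smallskip

Let $G_i$ be as in the statement and $G:=\sum_iG_i$. Since $f_i\leq G_i\leq f_i+\Gamma/2$, the Legendre transform $G_i^*$ is $+\infty$ outside $Q_i$ and takes values in $[-\Gamma/2,0]$ on $Q_i$. For a word $s$ of length at most $n$, set
\[F_i(\alpha,s):=\mathrm{conv}\{a_{i,\alpha,\sigma}\;:\;\sigma\mbox{ extends }s\},\qquad M_i(\alpha,s):=\max_{F_i(\alpha,s)}(-G_i^*)\geq0.\]
Given $s$ and $\alpha_1,\dots,\alpha_m$, let $Y$ be the sum of the vectors $e'_{i,\alpha_i,\sigma}$ over all $i$ and all $\sigma$ extending $s$. For $a\in Q_i$, we have $a\cdot Y\leq1$, with equality exactly on $F_i(\alpha_i,s)$. Since $G_i=G_i^{**}$, $Q_i$ is compact and $G_i^*$ is lsc, we get
\begin{equation}\label{face}
\lim_{t\to+\infty}\big(G_i(y+tY)-t\big)=\max_{a\in F_i(\alpha_i,s)}\{a\cdot y-G_i^*(a)\},\quad\forall y\in\R^d.
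\end{equation}
Taking $y=0$ and using $f(tY)=mt$, we first obtain
\begin{equation}\label{root}
\sum_iM_i(\alpha_i,s)\leq\Gamma/2.
\end{equation}

Now let $s\in\mathcal{W}$ and $\beta\in\Z_N$, and choose $\alpha_i:=\beta-i\chi(s)$ and $e:=e_{s,\beta}$. Denote by $s^\pm$ the word $s$ followed by $\pm1$. For every $i$, we have $a\cdot e=\pm1$ on the subset $F_i(\alpha_i,s^\pm)$ of $F_i(\alpha_i,s)$. So for $y=\pm\eps e$, the right-hand side of \eqref{face} is at least $M_i(\alpha_i,s^\pm)+\eps$. By semiconcavity,
\[G(tY)\geq\tfrac12\big(G(tY+\eps e)+G(tY-\eps e)\big)-L\eps^2/2.\]
Subtracting $mt$, letting $t\to+\infty$ and choosing $\eps=m/L$ yields
\begin{equation}\label{onelevel}
\sum_iM_i(\alpha_i,s)\geq\sum_i\frac{M_i(\alpha_i,s^+)+M_i(\alpha_i,s^-)}{2}+\frac{m^2}{2L}.
\end{equation}
Let $E_k$ be the average of $\sum_iM_i(\alpha,s)$ over $\alpha\in\Z_N$ and over the words $s$ of length $k$. When $\beta$ runs over $\Z_N$, so does each $\alpha_i$. Averaging \eqref{onelevel} thus gives $E_k\geq E_{k+1}+m^2/(2L)$ for $k<n$. Since $E_n\geq0$, and $E_0\leq\Gamma/2$ by \eqref{root}, we conclude that $nm^2/L\leq\Gamma$.
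\end{proof}

\begin{thm}\label{lower}
For every $L\in(0,K-1)$, there are a dimension $d$ and finitely supported data on $\R^d$ for which no solution of \eqref{problem} has $L\lambda$-semiconcave losses. This remains true if identically zero components $p_i$ are allowed.
\end{thm}

\begin{proof}
Let $m:=K-1$, choose $n$ with $mn/(m+n)>L$, and take $d$, $f_i$, $f$ and $\Gamma$ from Lemma \ref{forest}. Let $\FF$ be the set of classifiers on $\R^d$ with components in $\GG_L\cup\{0\}$. It is convex. It is also closed for pointwise convergence, being defined by the inequalities
\[p_i(\theta x+(1-\theta)y)\leq p_i(x)^\theta p_i(y)^{1-\theta}e^{L\theta(1-\theta)q(x-y)},\quad\theta\in(0,1).\]
Suppose that the theorem fails in this dimension, so that Lemma \ref{lemsep} applies to $\FF$.

Then any $g_1,\dots,g_K\in\GG_1$ with $\sum_ig_i\leq1$ lie below some $p\in\FF$. Indeed, let $p\in\FF$ dominate $\ovp:=g/\sum_jg_j$. Given $i$ and $z$, by \eqref{support} there is $x$ such that $-\log g_i-q(\cdot-x)$ is maximal at $z$. Therefore
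\[-\log p_i(z)-q(z-x)\leq\varphi_i^{\ovp}(x)\leq-\log g_i(z)-q(z-x).\]

We apply this to $m$ rare labels and one dominant label. Set
\[H(y):=\inf_{y'}\{f(y')+q(y-y')\}+\Gamma/2.\]
This function is $1$-semiconcave, and $f\leq H\leq f+\Gamma/2$. For small $\tau>0$ and $\eta:=\tau^3$, the functions
\[g_i(z):=\tau e^{\tau^2f_i(z)-q(z)}\quad(i\leq m),\qquad g_K(z):=(1-m\tau)e^{-\eta^2H(z/\eta)}\]
belong to $\GG_1$. If $|z|\geq2\sqrt\Gamma\tau^2$, all the exponents are nonpositive and $\sum_ig_i(z)\leq1$. For the other points, we use $\eta^2H(z/\eta)\geq\eta f(z)$ and expand the exponentials:
\[\sum_{i=1}^Kg_i(z)\leq1+m\tau\big(\eta f(z)-q(z)\big)+O(\tau^9)\leq1+\frac{m\Gamma}{2}\tau\eta^2+O(\tau^9).\]
Hence $\sup_z\sum_ig_i(z)\leq1+o(\eta^2)$, and there is $p^\tau\in\FF$ with $p_i^\tau\geq(1-o(\eta^2))g_i$ for all $i$.

For $i\leq m$, set $G_i^\tau(y):=(p_i^\tau(\eta y)-\tau)/\eta^2$. Locally uniformly in $y$, we have $g_i(\eta y)=\tau+\eta^2f_i(y)+o(\eta^2)$ for $i\leq m$, and $g_K(\eta y)=1-m\tau-\eta^2H(y)+o(\eta^2)$. Since $\sum_ip_i^\tau=1$, it follows that
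\[G_i^\tau\geq f_i-o(1),\qquad\sum_{i\leq m}G_i^\tau\leq H+o(1).\]
In particular, the $G_i^\tau$ are locally bounded, uniformly in $\tau$. The functions
\[\frac{\tau}{\eta^2}\log\frac{p_i^\tau(\eta y)}{\tau}+\tau Lq(y)=G_i^\tau(y)+o(1)\]
are convex. So along a subsequence, each $G_i^\tau$ converges locally uniformly to a convex function $G_i\geq f_i$, and $\sum_iG_i\leq H\leq f+\Gamma/2$. Finally, the $L$-semiconcave functions
\[-\frac1{\eta^2}\log\frac{p_K^\tau(\eta y)}{1-m\tau}=\sum_{i\leq m}G_i^\tau(y)+o(1)\]
converge to $\sum_iG_i$, which is thus $L$-semiconcave. This contradicts Lemma \ref{forest}.
\end{proof}

\begin{rem}
The obstruction is entirely due to the constraint $\sum_ip_i=1$. Suppose that the classifier may abstain, i.e. that only $\sum_ip_i\leq1$ is required. The value $\ovv$ is unchanged, and the obstacles $g_i$ of a solution are then optimal themselves. The nonzero ones have $\lambda$-semiconcave losses. A single abstention output therefore restores the concavity of the attack.
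\end{rem}

\subsection{Losses with a Lipschitz Gradient}

We end with the price, in terms of risk, of the two-sided assumption of \cite{SND}. The first statement below is a direct use of the Lasry-Lions regularization \cite{LL}. The entropy bound in the second one is an elementary estimate of the free energy of the Curie-Weiss-Potts model, see \cite{EW}.

\begin{prop}\label{price}
\begin{enumerate}
\item For all data and every $\delta\in(0,1]$, there is a classifier with $T(p)\leq\ovv+\delta$ whose losses have $L\lambda$-Lipschitz gradients, where $L=\frac6\delta\log\frac{2K}{\delta}$.
\item Let $K\geq3$ and $B:=\log K-1$. There are data supported on $2K$ points of $\R^K$ such that $\ovv\leq1+B/K$, while $T(p)\geq1+B/(L+1)$ whenever the losses of $p$ have $L\lambda$-Lipschitz gradients.
\end{enumerate}
\end{prop}

\begin{proof}
1. Let $g_i$ be the obstacles of a solution. Set $F_i:=\log\max(g_i,\delta/(2K))$, $\Lambda:=\sqrt{2\log(2K/\delta)}$ and $M:=\Lambda^2/\delta\geq2$. Each $F_i$ is $1$-semiconvex, and $\Lambda$-Lipschitz by \eqref{lipr}. The infimal convolution $\tilde F_i$ of $F_i$ with $Mq$ is then $\Lambda$-Lipschitz, $M$-semiconcave and $\frac{M}{M-1}$-semiconvex, and $F_i-\delta/2\leq\tilde F_i\leq F_i$. Let $p_i:=e^{\tilde F_i}/\sum_je^{\tilde F_j}$. As $\sum_je^{F_j}\leq1+\delta/2$, we have $p_i\geq e^{-\delta}g_i$, so $T(p)\leq\ovv+\delta$. Almost everywhere, the Hessian of $-\log p_i$ is the sum of $\sum_jp_jD^2\tilde F_j-D^2\tilde F_i$ and of the covariance matrix of the $\nabla\tilde F_j$ under $p$. Its norm is at most $M+2+\Lambda^2\leq3M$.

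\smallskip

2. Let $b:=\sqrt{2B}$ and $\mu_i:=\frac1{2K}(\delta_{be_i}+\delta_{-be_i})$, where $(e_i)$ is the canonical basis. Assume that $u_i:=-\log p_i$ has an $L$-Lipschitz gradient. Moving $\pm be_i$ to $\pm\eps e_i$ with $\eps=b/(L+1)$ gives
\[\frac{\varphi_i^p(be_i)+\varphi_i^p(-be_i)}{2}\geq u_i(0)-\frac{L\eps^2}{2}-\frac{(b-\eps)^2}{2}=u_i(0)-\frac{BL}{L+1}.\]
Since $\frac1K\sum_iu_i(0)\geq\log K$, we get $T(p)\geq1+B/(L+1)$.

Now take $p_i$ proportional to $e^{b|z_i|}$. By the variational formula for the logarithm of a sum of exponentials,
\[\varphi_i^p(\pm be_i)+B\leq\sup_z\Big\{\log\sum_je^{b|z_j|}-q(z)\Big\}=\max_{w\in\Delta}\Big\{B|w|^2-\sum_jw_j\log w_j\Big\}.\]
Let $k(t):=t\log t-t+1$. The ratio $k(t)/(t-1)^2=\int_0^1\frac{1-s}{1+s(t-1)}\,\mathrm{d}s$ is decreasing in $t$, and $k(K)\geq KB$. Hence, for $w\in\Delta$,
\[\log K+\sum_jw_j\log w_j=\frac1K\sum_jk(Kw_j)\geq\frac{k(K)}{(K-1)^2}\big(K|w|^2-1\big)\geq B\Big(|w|^2-\frac1K\Big).\]
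It follows that $\ovv\leq\log K-B+B/K=1+B/K$.
\end{proof}

For large $K$ and $(\log K)/K\leq\delta\leq1$, the smoothness of the losses needed to come within $\delta$ of the value is thus of order $\lambda(\log K)/\delta$ in the worst case. In the regime $L\leq1$ of \cite{SND}, the risk in the above example exceeds $\frac12\log K$, whereas $\ovv<2$.

\section{Conclusions}\label{sec-concl}

Against an adversary who pays a transport cost, restricting to classifiers that are as regular as the cost entails no loss of optimality, up to second order and for any number of labels. For the cross-entropy, the constant is absolute. This is a property of the predicted probabilities, and it does not pass to their logarithms. For the quadratic cost, exact optimality can force the semiconcavity constant of the losses to be of order $K\lambda$, and this order is always enough.

\smallskip

Several questions remain open. If $\R^K$ is given the $\ell^1$ norm, Corollary \ref{coroquad} yields the constant $2\pi\lambda\sqrt K$ for the cross-entropy, and we do not know whether any dependence on $K$ is necessary. The example in Theorem \ref{lower} has dimension at least exponential in $K$, and we have not quantified its excess risk. Finally, the envelopes in Theorem \ref{insertion} are defined by infinite-dimensional problems, and it would be useful to evaluate a smooth optimal classifier efficiently from a finite sample.

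\end{document}
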